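# On the exact threshold of the complete input condition for quantized regression with flat inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic programming (QP)-based method for linear regression from quantized data has been analysed under a *complete input condition*. This paper determines when that condition holds, for $n$ coefficients and $N$ measurements with $n/N$ converging in $(0,1)$. The regression matrix may be deterministic, provided its hat matrix is entrywise within $N^{-1/2+o(1)}$ of a multiple of the identity. The coefficients are Gaussian with a similarly flat output covariance, the noise is white, centered and continuous with a tail restriction, and either the regressors have negligible mean or the measurement model is symmetric. Above an explicit value of $n/N$, the QP problem has a continuum of solutions. Below it, the input is complete, and the solution is unique if the regressors are in general position. The result covers FIR systems driven by maximum length sequences or random phase multisines. It also extends the Candès–Sur threshold for the existence of the binary maximum likelihood estimate to these designs.

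## 1 Introduction

A quantized sensor reports only an interval containing the measured value, and identification from such data has a large literature [23]. The QP-based method of [12][22] fits a linear model by minimizing its squared distances to the reported intervals. Zhang and Wang [24] introduced a complete input condition in order to make the result unique. Its main requirement is that at most one model fits all the intervals. This requirement depends on the outputs, so it does not say in advance how long an experiment must be.

Whether a subspace meets a random box is a classical question. Cover [5] answered it for matrices in general position when the outputs are pure coin flips. Sharp thresholds for other models are known for matrices with independent entries [9][20][1][16]. For binary regression with Gaussian regressors, the threshold is due to Candès and Sur [3]. These results do not apply to FIR systems, whose regression vectors are shifts of one sequence, often a deterministic one.

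Experiments suggest that suitable deterministic matrices have the Gaussian thresholds [14]. Rigorous results for such matrices describe empirical averages of iterative algorithms [7][10] and of strongly convex estimators [8]. They cannot decide whether *every* constraint can be met, since an average does not detect a few violations.

This paper proves an exact threshold for a class of structured matrices, called flat, with the following features:

- No randomness of the input is needed.
- Binary and multilevel quantizers are covered, with or without dither.
- Both sides of the threshold concern all $N$ constraints, without any tolerance.

The coefficient vector is assumed Gaussian, except for dithered rounding, where it is arbitrary. Inputs with unequal leverages are not treated.

Section 2 recalls the method, Section 3 states the results, and Section 4 contains the proofs.

## 2 The QP-based method

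Consider the model

$$z(t)=\phi^T(t)\theta+e(t),\qquad y(t)=q\big(z(t)+d(t)\big),\qquad t=1,\dots,N,\tag{1}$$

where $\theta\in\mathbb R^n$, $q$ is a known quantizer, and $d(t)$ is a known dither, possibly zero. Let $I_t$ be the closure of the cell of $q$ reported at time $t$, shifted by $-d(t)$, so that $z(t)\in I_t$. Let $\Phi$ have rows $\phi^T(t)$. Without prior bounds on $\theta$, the QP-based method solves

$$\min_{\vartheta,\,Z}\ \frac1N|Z-\Phi\vartheta|^2\qquad\text{s.t. } Z_t\in I_t,\quad t=1,\dots,N.\tag{2}$$

Let $L$ be the range of $\Phi$ and $P$ the orthogonal projector onto $L$. The input is *complete* in the sense of [24] if

1. $\Phi$ has full column rank;
2. $L$ meets the box $I_1\times\dots\times I_N$ in at most one point;
3. $0<P_{tt}<1$ for every $t$.

Our conclusions also hold with the half-open cells used in [24].

Contrary to [24, Proposition 1], completeness alone does not imply uniqueness. Take the rows $(1,0),(1,0),(0,1),(0,1)$, rounding to the nearest integer, and $y=(0,2,0,0)$. The three conditions hold, but every $\vartheta=(1,x)$ with $|x|\le1/2$ solves (2). For uniqueness we shall therefore also ask that the rows be in *general position*, meaning that any $n$ of them are linearly independent.

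## 3 The threshold of the complete input condition

Throughout, $N\to\infty$ and $h=n/N\to h_\infty\in(0,1)$.

**Definition 1** *The matrices $\Phi$, and the input constituting them, are called* flat *if they have full column rank and*

$$\max_{t,r}\,|P_{tr}-h\,\delta_{tr}|\le N^{-1/2+o(1)}.\tag{3}$$

The following assumptions are made. The quantizer and the laws of noise and dither do not depend on $N$.

**A1.** The quantizer has at least one threshold. The lengths of its bounded cells lie between two positive constants.

**A2.** We have $e(t)=f_1(\varepsilon_1(t))$ and $d(t)=f_2(\varepsilon_2(t))$, where all $\varepsilon_i(t)$ are independent standard Gaussian variables. The function $f_1$ is continuous and strictly increasing, $Ee=0$, $Ee^2<\infty$, and $f_2$ is Lipschitz. If $q$ has infinitely many cells, $f_1$ is Lipschitz too.

**A3.** The vector $\theta$ is centered Gaussian and independent of the $\varepsilon_i(t)$. The covariance $\Sigma$ of $s=\Phi\theta$ has bounded operator norm, and $\max_{t,r}|\Sigma_{tr}-\tau^2\delta_{tr}|\le N^{-1/2+o(1)}$ for some $\tau>0$.

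**A4.** Either $|P\mathbf 1|_\infty\to0$, or the set of thresholds and the laws of $e$ and $d$ are all symmetric about zero (the *symmetric case*).

Assumption A2 allows Gaussian and uniform noise for every quantizer, and logistic noise for finitely many levels.

Let $G\sim\mathcal N(0,1)$, $S\sim\mathcal N(0,\tau^2)$, $e$ and $d$ be independent. Let $I$ be the interval reported when $z=S+e$ and the dither is $d$. Define

$$h^*=\inf_{\lambda>0}\frac{R(\lambda)}{\lambda^2},\qquad R(\lambda)=\inf_{\mu\in\mathbb R}\ \sup_{m\in\mathbb R}\Big\{E\operatorname{dist}^2(m+\mu S+\lambda G,\,I)-m^2\Big\}.\tag{4}$$

In the symmetric case one can take $m=0$. We speak of a *sign sensor* when $I$ is always $(-\infty,0]$ or $[0,\infty)$.

**Proposition 1** *Let $\Phi$ be flat and let A1–A4 hold. Then $0<h^*<1$, and for some constant $c>0$ the following holds with probability tending to one.*

1. *If $h_\infty>h^*$, there is a $\vartheta$ such that, for every $t$, $\phi^T(t)\vartheta$ lies in $I_t$ at distance at least $c$ from its endpoints. The input is not complete, and the solutions of (2) form a set of dimension $n$.*
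2. *If $h_\infty<h^*$, the input is complete. For a sign sensor, zero is the only solution of (2). For any other sensor, the minimum of (2) is at least $c$, and it is reached at a single point if the rows of $\Phi$ are in general position.*

The next result verifies the hypotheses for two standard inputs. Let $u$ have odd period $N$, and let $\phi(t)=(u(t),\dots,u(t-n+1))^T$.

**Proposition 2** *Let $\theta\sim\mathcal N(0,\tau^2\mathrm{Id}/n)$. Flatness, A3 and the first alternative of A4 hold for every maximum length $\pm1$ sequence. They hold almost surely for the multisine*

$$u(t)=\frac2{\sqrt{N-1}}\sum_{k=1}^{(N-1)/2}\cos(2\pi kt/N+\alpha_k)$$

*with independent uniform phases, whose rows are also almost surely in general position. A maximum length sequence keeps these properties, and almost surely acquires general position, if the samples of its period receive independent perturbations having densities and bounded by $N^{-2}$.*

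For multisines, $h^*$ is thus the exact boundary between unique and non-unique estimation. Two cases of Proposition 1 are particularly explicit.

**Corollary 1** *Let $\Phi$ be flat, $q$ the rounding to the nearest integer, $d$ uniform on $[-\frac12,\frac12]$, and $e\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then Proposition 1 holds for every deterministic $\theta$, with*

$$h^*=\inf_{a>\sigma}\frac{E|aG|^3-E(|aG|-1)_+^3}{3(a^2-\sigma^2)}.$$

*Moreover, $h^*\sim\sqrt{6/\pi}\,\sigma$ as $\sigma\to0$.*

For example, with $\sigma=0.1$ the input becomes complete at about $7.2$ measurements per coefficient.

**Corollary 2** *Let $\Phi$ be flat, let A3 hold, and let $y(t)=\operatorname{sign}z(t)$ with logistic or Gaussian noise. The probability that the maximum likelihood estimate of $\theta$ exists tends to one if $h_\infty<h^*$ and to zero if $h_\infty>h^*$, where*

$$h^*=\min_\mu E\big(G-\mu S\operatorname{sign}(S+e)\big)_+^2 .$$

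For logistic noise, this is the threshold found in [3] for independent Gaussian regressors without intercept.

## 4 Proofs related to the threshold

We construct a point of $L$ inside the box when $h_\infty>h^*$, and a separating vector in $L^\perp$ when $h_\infty<h^*$. Each is first found in a scalar model. An iteration then reproduces it at most sampling instants, and a correction procedure repairs all the others.

The iteration is of the divergence-free type used in [13][7], with a convergence argument as in [2]. Its analysis uses Gaussian techniques from [4][15]. Certificates were built by message passing in [1], and multistage corrections were used in [11][6], in each case for matrices with independent entries. Lemmas 2 and 3 below make the correction possible without randomness in the matrix.

### 4.1 The scalar problem

Write $\xi=(S,\varepsilon_1,\varepsilon_2)$, so that $I=I(\xi)$. Let $\Pi$ be the projection onto $I$, and put

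$$j(\psi,\xi)=\inf_{v\in I}\psi v,\qquad J=\{\psi:j(\psi,\xi)>-\infty\}.$$

The set $J$ is $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$ according as $I$ is unbounded above, unbounded below, or bounded.

Suppose that $F(G,\xi)$ and $\partial_GF$ are square integrable. Put $\sigma_F=E[FG]=E\,\partial_GF$, and let $F^\circ$ be $F$ minus its orthogonal projection onto $\operatorname{span}\{1,S,G\}$. Call $F$ *$h$-admissible* if

$$(1-h)\max\big\{E(F^\circ)^2,\ E(\partial_GF^\circ)^2\big\}<h\,\sigma_F^2 .\tag{5}$$

This condition is open in $h$, and in $F$ for the norm $\|F\|_2+\|\partial_GF\|_2$.

**Lemma 1** *We have $0<h^*<1$. For $h\in(0,1)$ there is $X=m+\mu S+\lambda G$, with $m=0$ in the symmetric case, such that:*

1. *if $h>h^*$, then $F=\Pi(X)\in I$ is $h$-admissible and $EF=0$;*
2. *if $h<h^*$, then $F=\Pi(X)-X\in J$ is $(1-h)$-admissible and $E[FS]=0$. Except for a sign sensor, $Ej(F,\xi)>0$.*

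To prove this lemma, first note that

$$E\operatorname{dist}^2(\mu S+\lambda G,I)\to\infty\quad\text{as }|\mu|\to\infty.\tag{6}$$

Indeed, for almost every $(e,d)$, the interval $I\ne\mathbb R$ is the same for all small $S$ of either sign, and Fatou's lemma applies.

The centered variable $S+e$ lies almost surely in the interior of $I$. Hence the continuous function $m\mapsto E\Pi(X)$ takes both signs and has a zero, which can be taken to be $0$ in the symmetric case. The braces in (4) equal the minimum over $V\in I$ of $E(V-\mu S-\lambda G)^2-2mEV$, attained at $V=\Pi(X)$. It follows that

$$R(\lambda)=\min\{E(V-\mu S-\lambda G)^2:\ \mu\in\mathbb R,\ V\in I,\ EV=0\},$$

where attainment comes from (6). This is the squared $L^2$ distance from $\lambda G$ to a convex set. So $\sqrt R$ is convex and $R$ is continuously differentiable.

At the optimum put $U=\Pi(X)-\mu S-\lambda G$ and $p=\Pr(X\notin I)$. Then $0<p<1$ when $\lambda>0$. Optimality and Gaussian integration by parts give

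$$EU=E[US]=0,\qquad EU^2=R,\qquad E[UG]=-\lambda p,\qquad R'=-2E[UG]=2\lambda p.$$

Both functions in the lemma have $F^\circ=U+\lambda pG$, whence

$$E(F^\circ)^2=R-\lambda^2p^2,\qquad E(\partial_GF^\circ)^2=\lambda^2p(1-p).\tag{7}$$

Their coefficients $\sigma_F$ are $\lambda(1-p)$ and $-\lambda p$, respectively.

Suppose that $R(0)=0$, so that $\mu S\in I$ almost surely. If $x$ is a threshold and $S$ is near $x-d$, then $S+e+d$ falls on each side of $x$ with positive probability. Thus $\mu S=x-d$ for almost all such $S$, which forces $\mu=0$ and $d=x$. This is the sign sensor, for which scaling gives $R(\lambda)=R(1)\lambda^2$.

In all cases, convexity of $\sqrt R$ and $R'>0$ on $(0,\infty)$ now give $h^*>0$. The minimizer $V$ at $\lambda=1$ has $E[VG]>0$. Using it for large $\lambda$ gives $R(\lambda)<\lambda^2$, so $h^*<1$.

Let $h>h^*$. The function $R(\lambda)-h\lambda^2$ is nonnegative at zero and negative somewhere. At some $\lambda$ it is therefore negative with negative derivative, that is, $R<h\lambda^2$ and $p<h$. Then (5) follows from (7) and the identity

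$$h(1-p)^2-(1-h)(h-p^2)=(h-p)^2.$$

Let $h<h^*$. By (7), $(1-h)$-admissibility means $p>h$ and $\lambda^2p^2>hR$. For a sign sensor these hold because $p=h^*$ and $R=h^*\lambda^2$. Otherwise, the continuous derivative $(\sqrt R)'=\lambda p/\sqrt R$ starts at zero and has limit at least $\sqrt{h^*}$. Choose $\lambda$ with $h<\lambda^2p^2/R<h^*$. Since $R\ge h^*\lambda^2$, we get $p>h$ and $R>\lambda^2p$. Finally,

$$Ej(F,\xi)=E[F\,\Pi(X)]=E[U\,\Pi(X)]=R-\lambda^2p>0.\qquad\square$$

### 4.2 Some notations

In Sections 4.2–4.4, $P$ is any orthogonal projector satisfying (3), and $L$ is its range. The results therefore also apply to $\mathrm{Id}-P$, with $1-h$ in place of $h$. Put

$$K=P-h\,\mathrm{Id},\qquad \kappa=\max_{t,r}|K_{tr}|.$$

Then $\|K\|\le1$ and

$$K^2=h(1-h)\mathrm{Id}+(1-2h)K.\tag{8}$$

Distance in the maximum norm is denoted by $\operatorname{dist}_\infty$, and the entrywise product by $\circ$. The constants $C,c>0$ do not depend on $N$. We use the following terms.

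- A quantity is *small* if it is $O(N^{-c})$ for some $c>0$.
- A random vector is *regular* if it is a $C$-Lipschitz function of a standard Gaussian vector $\omega$, of any dimension.
- A *multiplier* is a diagonal matrix whose diagonal is regular, with entries bounded by $C$.
- A matrix is *bounded* if its operator norm is always at most $C$. A bounded $N\times N$ matrix satisfies $\sum A_{tr}^4\le C\|A\|_F^2\le CN$.
- A bounded matrix is *diffuse* if $N^{-1}E\sum A_{tr}^4$ is small. In particular, $K$ is diffuse.
- $A\approx B$ means that $N^{-1}E\|A-B\|_F^2$ is small. A bounded $A\approx0$ is diffuse.

We use the Gaussian Poincaré inequalities [17] and covariance identity [15]:

$$E|f-Ef|^p\le C\,E|\nabla f|^p\qquad(p=2,4,8),\tag{9}$$

$$\operatorname{Cov}(f,g)=\int_0^1E\langle\nabla f(\omega),\nabla g(\omega_\rho)\rangle\,d\rho .\tag{10}$$

Here $\omega_\rho=\rho\omega+\sqrt{1-\rho^2}\,\omega'$, and $\omega'$ is an independent copy of $\omega$. By (9), regular vectors have bounded covariance matrices.

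### 4.3 Some lemmas

**Lemma 2** *There is $c_1>0$, depending only on $h_\infty$, with the following property. Fix $0<\gamma\le\Lambda$. Let $r\in\mathbb R^N$ be a $\Lambda$-Lipschitz function of $\omega$ such that $|Er|_\infty\le\gamma$ and*

$$\delta:=\max_t\sum_iK_{ti}^2\Pr(|r_i|>\gamma)\le c_1(\gamma/\Lambda)^{16}.$$

*For all large $N$, uniformly in $r$, we have $\operatorname{dist}_\infty(r,L)\le10\gamma$ with probability at least $1-1/N$.*

To prove this lemma, let $x_i=\operatorname{sign}(r_i)(|r_i|-2\gamma)_+$ and $r'=-h^{-1}K(x-Ex)$. Then

$$r=(r-x)+Ex+h^{-1}P(x-Ex)+r'.$$

The first two terms have maximum norms at most $2\gamma$ and $3\gamma$. Hence

$$\operatorname{dist}_\infty(r,L)\le5\gamma+\operatorname{dist}_\infty(r',L).\tag{11}$$

The vector $r'$ is centered and $(\Lambda/h)$-Lipschitz.

Let $\chi:\mathbb R\to[0,1]$ be $(1/\gamma)$-Lipschitz, equal to $0$ on $[-\gamma,\gamma]$ and to $1$ outside $(-2\gamma,2\gamma)$. Almost everywhere,

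$$|\nabla r'_t|\le(\Lambda/h)Y_t,\qquad Y_t=\Big(\sum_iK_{ti}^2\chi(r_i)^2\Big)^{1/2}.$$

Put $A=\Lambda/\gamma$. The function $Y_t$ is $\kappa A$-Lipschitz, and $EY_t\le\sqrt\delta$. Apply (9) with $p=8$, first to $Y_t$ and then to $r'_t$. Markov's inequality gives

$$\max_t\Pr(|r'_t|>\gamma/2)\le C_1A^{16}(\delta^4+\kappa^8).\tag{12}$$

Repeat this step with $\gamma_k=2^{-k}\gamma$ and $A_k=(2/h)^kA$. Since $\sum_iK_{ti}^2\le1$, we can take $\delta_{k+1}=C_1A_k^{16}(\delta_k^4+\kappa^8)$. For a large constant $C_2\ge1$, the numbers $u_k=C_2A_k^{16}\delta_k$ satisfy

$$u_{k+1}\le u_k^4+CA_k^{32}\kappa^8.$$

Take $c_1=1/(4C_2)$, so that $u_0\le1/4$. For $k\le k_N=\lceil\log_2\log_2N\rceil$, the last term is at most $N^{-4+o(1)}$. Therefore $u_{k+1}\le\max(u_k^2,N^{-2})$, and $u_{k_N}\le N^{-2}$.

By (12) and a union bound, all entries of the last residual are at most $\gamma_{k_N}$ in modulus, with probability at least $1-1/N$. Summing (11) proves the lemma. $\square$

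The next lemma will handle the jumps of the quantizer.

**Lemma 3** *For all $\gamma,M>0$ there is $\eta>0$ with the following property. If the $r_t$ are independent, $|r_t|\le M$ and $\Pr(|r_t|>\eta)\le\eta$, then $\operatorname{dist}_\infty(r,L)\le\gamma$ with probability tending to one, uniformly over their laws.*

We may take $M=1$ and $\eta\le1/2$. At a cost $\eta$, set to zero the entries with $|r_t|\le\eta$. Define $x_t$ independently over $t$ as follows. If $r_t=0$, then with probability $\eta$ it is uniform on $[-1,1]$. In all other cases $x_t=0$.

Since $r=(r+x)-x$, it suffices to treat separately $w=r+x$ and $w=x$. The entries of $w$ are independent, lie in $[-1,1]$, and are nonzero with probability at most $2\eta$. Their laws dominate $\eta/4$ times Lebesgue measure on $[-1,1]$, so their quantile functions are $(4/\eta)$-Lipschitz. Thus $w$ has the law of a $(4/\eta)$-Lipschitz function of a Gaussian vector.

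Put $w'=-h^{-1}K(w-Ew)$. Then $\operatorname{dist}_\infty(w,L)\le2\eta+\operatorname{dist}_\infty(w',L)$. As $\kappa\to0$, Bernstein's inequality gives, for large $N$,

$$\Pr(|w'_t|>\gamma/40)\le2\exp(-c\gamma^2/\eta).$$

As $\eta\to0$ this decreases faster than any power of $\eta$. For small enough $\eta$, Lemma 2 therefore applies to $w'$ with tolerance $\gamma/40$. The total distance is at most $5\eta+\gamma/2\le\gamma$. $\square$

**Lemma 4** *Let $D_1,\dots,D_l$ be a fixed number of centered multipliers, and let $B,M$ be bounded deterministic $N\times N$ matrices.*

(a) *For $1\le k\le l$, the product $T=KD_1KD_2\cdots KD_kB$ is diffuse.*

(b) *For $0\le k\le l$, put $\Gamma=KD_1\cdots KD_k\,B\,D_{k+1}K\cdots D_lK$. Then $N^{-1}\sum_t\operatorname{Var}\Gamma_{tt}$ is small.*

(c) *Let $A,A'$ be multipliers, with $EA\approx0$ if $k\ge1$ and $EA'\approx0$ if $l>k$. Then $N^{-1}\sum_{t,r}M_{rt}\operatorname{Cov}(A_{tt}A'_{rr},\Gamma_{tr})$ is small.*

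*The estimates depend only on $l$ and on the constants in the hypotheses.*

Call a product of the form $KDK\cdots DK$, including $K$ itself, *pure*. Write $T=U_iD_iV_i$ for each $i$. Then

$$\nabla T_{tr}=\sum_{i,a}(U_i)_{ta}(V_i)_{ar}\nabla(D_i)_{aa},\qquad |\nabla T_{tr}|^2\le C\sum_{i,a}(U_i)_{ta}^2(V_i)_{ar}^2.\tag{13}$$

The same formulas hold for $\Gamma$.

We prove (a) by induction on $k$. Pure products with fewer than $k$ multipliers are diffuse by the induction hypothesis, and these include all the $U_i$. By (9), (13) and $\|V\circ V\|\le\|V\|^2$,

$$E\sum_{t,r}(T-ET)_{tr}^4\le C\sum_iE\|(U_i\circ U_i)(V_i\circ V_i)\|_F^2\le C\sum_iE\|U_i\circ U_i\|_F^2.$$

Thus $T-ET$ is diffuse.

If $k=1$, then $ET=0$. Otherwise write $V_1=U_i'D_iV_i$ for $i\ge2$. Each $U_i'$ is pure and diffuse. Since $ED_1=0$, (10) gives

$$ET=K\sum_{i\ge2}\int_0^1E[(U_i'\circ Q_i)V_i]\,d\rho .$$

Here $Q_i$ has entries $\langle\nabla(D_1)_{tt}(\omega_\rho),\nabla(D_i)_{aa}(\omega)\rangle$, so it is bounded. By Cauchy–Schwarz, $U_i'\circ Q_i\approx0$. Hence $ET\approx0$, which proves (a).

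For (b), write $\Gamma=U_iD_iV_i$. The factor $U_i$ is pure if $i\le k$, and $V_i$ is pure if $i>k$. Now use (9), (13) and Cauchy–Schwarz.

For (c), apply (10). Differentiating $A$ and $D_i$ produces the expectation of

$$\sum_{t,a}Q_{ta}\,(U_i)_{ta}\,(V_iA'M)_{at},$$

with $Q$ bounded and $A'$ evaluated at $\omega_\rho$. By Hölder's inequality with exponents $2,4,4$, this expectation divided by $N$ is small if $U_i$ or $V_iA'M$ is diffuse. The first is diffuse when $i\le k$. When $i>k$, the product $V_i(A'-EA')M$ is diffuse by (a), and $V_i(EA')M\approx0$. Terms in which $A'$ is differentiated are handled by transposition. $\square$

Now consider a fixed number of centered regular vectors $X^a\in\mathbb R^N$. Suppose that each is either linear in $\omega$, or has a Jacobian that is a sum of boundedly many products

$$KD_1\cdots KD_kB\qquad(k\ge0),\tag{14}$$

with centered multipliers $D_i$ and bounded deterministic $B$. Call the vectors of the second kind *nonlinear*. Let $(Y^a)$ be an independent centered Gaussian family with the same covariances. Write $X_t=(X_t^a)_a$ and $\varphi(X)=(\varphi(X_t))_t$.

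**Lemma 5** (a) *If $\varphi$ has bounded second derivatives, then $N^{-1}\sum_t|E\varphi(X_t)-E\varphi(Y_t)|$ is small.*

(b) *Let $\varphi_1,\varphi_2$ have bounded derivatives of orders one to three. Suppose that $N^{-1}\sum_t|E\partial_a\varphi_i(Y_t)|$ is small for $i=1,2$ and every nonlinear index $a$. Then*

$$\operatorname{Cov}(\varphi_1(X),\varphi_2(X))\approx\operatorname{Cov}(\varphi_1(Y),\varphi_2(Y)).$$

To prove this lemma, put $X(u)=\sqrt u\,X+\sqrt{1-u}\,Y$ and $\Gamma^{ab}_{tr}=\langle\nabla X_t^a(\omega),\nabla X_r^b(\omega_\rho)\rangle$. For a smooth function $\Theta$, (10) and Gaussian integration by parts give

$$\frac d{du}E\Theta(X(u))=\frac12\sum_{a,b,t,r}\int_0^1\operatorname{Cov}\big(\partial_{a,t}\partial_{b,r}\Theta(X(u)),\,\Gamma^{ab}_{tr}\big)\,d\rho .\tag{15}$$

Each $\Gamma^{ab}$ is a sum of products as in Lemma 4(b), with $k=0$ if $X^a$ is linear and $l=k$ if $X^b$ is linear. Take $\Theta=N^{-1}\sum_t\pm\varphi(X_t)$ with arbitrary signs. Lemma 4(b) proves (a), and also proves it with $X(u)$ in place of $X$, uniformly in $u$.

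For (b), let $M^T$ be the difference of the two covariance matrices, which is bounded. Put $\bar\varphi_i=\varphi_i(\cdot)-E\varphi_i(Y)$, and take $\Theta=N^{-1}\bar\varphi_2^TM\bar\varphi_1$ in (15).

Terms with both derivatives on one factor involve only diagonal entries of $\Gamma^{ab}$. They are small by Lemma 4(b), Cauchy–Schwarz and $E|\bar\varphi_i(X(u))|^2\le CN$. Terms with one derivative on each factor are small by Lemma 4(c). Its hypotheses on the means follow from (a), applied to $\partial_a\varphi_i$.

Finally, by (a) again, $E\Theta(X)-E\Theta(Y)$ differs from $N^{-1}\|M\|_F^2$ by a small quantity. $\square$

### 4.4 Approximation at every sampling instant

Write $\xi_t=(s_t,\varepsilon_1(t),\varepsilon_2(t))$.

**Proposition 3** *Let (3) and A3 hold. Let $F$ be $h_\infty$-admissible, with bounded derivatives of orders one to three. For every $\gamma>0$ there is a random vector $g$, on an enlarged probability space, such that*

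$$\operatorname{dist}_\infty\Big(\big(\sigma_Fg_t+F^\circ(g_t,\xi_t)\big)_t,\ L\Big)\le\gamma$$

*with probability tending to one. The empirical law of the $(g_t,\xi_t)$ converges weakly, in probability, to the law of $(G,\xi)$.*

**Proof of Proposition 3.** Put $W=F^\circ/\sigma_F$ and $\nu=(1-h)/h$. Orthogonality gives $EW=E\partial_GW=E\partial_SW=0$. By (5), there is $\varrho\in(0,1)$ such that, for large $N$,

$$\nu EW^2\le\varrho,\qquad\nu E(\partial_GW)^2\le\varrho.$$

Define $\beta$ by $\beta^2h=1-\nu EW^2$. Let $g^0,\zeta,\tilde g$ be new independent standard Gaussian vectors. Define

$$g^{k+1}=h^{-1}Kw^k+\beta P\zeta,\qquad w_t^k=W(g_t^k,\xi_t)-a_t^k-b_t^kg_t^k,\tag{16}$$

where $a_t^k=EW(g_t^k,\xi_t)$ and $b_t^k=E\partial_GW(g_t^k,\xi_t)$.

The vectors $g^k,w^k$ are centered and $C^{k+1}$-Lipschitz, with $C$ independent of $k$. The Jacobian of $g^k$ has the form (14). Indeed, the multiplier $\partial_GW-b^k$ is centered, and each multiplier $\partial_\xi W$ splits into its mean and a centered part. Moreover,

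$$v^k:=g^{k+1}+w^k=h^{-1}Pw^k+\beta P\zeta\in L.\tag{17}$$

*The law of the iterates.* Define jointly Gaussian centered variables $G^0,G^1,\dots$, independent of $\xi$. The variable $G^0$ is standard and independent of the others, and

$$E[G^{i+1}G^{l+1}]=\nu E[W(G^i,\xi)W(G^l,\xi)]+\beta^2h.\tag{18}$$

All have variance one. We claim that the covariance of any two of $s,\varepsilon_1,\varepsilon_2,g^0,\dots,g^k$ equals the corresponding scalar covariance times $\mathrm{Id}$, plus a diffuse matrix.

For $k=0$ this is A3. Assume it for $k$, and apply Lemma 5 to these vectors together with $P\zeta$. On average over $t$, the covariance at instant $t$ differs from the scalar covariance by a small quantity. Gaussian interpolation and Lemma 5(a) therefore show that

$$\frac1N\sum_t\big|E\varphi(\xi_t,g_t^0,\dots,g_t^k)-E\varphi(\xi,G^0,\dots,G^k)\big|\quad\text{is small}\tag{19}$$

whenever $\varphi$ has bounded second derivatives. The same holds for the Gaussian family $Y$. In particular, the averages of $|a_t^i|$ and $|b_t^i|$ are small for $i\le k$, and Lemma 5(b) applies to the functions $W(g^i,\xi)$.

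For two such functions and $t\ne r$, two applications of (10) give

$$\operatorname{Cov}(\varphi_1(Y_t),\varphi_2(Y_r))=\sum_{a,b}E\partial_a\varphi_1(Y_t)\,Q^{ab}_{tr}\,E\partial_b\varphi_2(Y_r)+O\Big(\sum_{a,b}|Q^{ab}_{tr}|^2\Big).$$

Here $Q^{ab}=\operatorname{Cov}(Y^a,Y^b)$, and the sums run over the arguments of the two functions. The matrix of remainders is $\approx0$ by the induction hypothesis. So is each main term containing a derivative in $G$ or $S$, by (19). The remaining terms vanish for $t\neq r$, because the $\varepsilon_i(t)$ are independent. The diagonal entries are close on average to their scalar values. Hence

$$\operatorname{Cov}(w^i,w^l)\approx E[W(G^i,\xi)W(G^l,\xi)]\,\mathrm{Id}.$$

Similarly, for $x\in\{s,\varepsilon_1,\varepsilon_2,g^0,P\zeta\}$, Lemma 5(b) and Gaussian integration by parts give

$$\operatorname{Cov}(w^i,x)\approx\sum_{a=1}^2E[\partial_{\varepsilon_a}W]\operatorname{Cov}(\varepsilon_a,x).$$

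Substituting these relations in (16), and using (8) and $P=h\,\mathrm{Id}+K$, proves the claim for $k+1$. Thus (19) holds for every fixed $k$.

*Convergence.* Expand $W$ in Hermite polynomials of $G$. Since $1-x^i\le i(1-x)$ for $|x|\le1$, (18) gives

$$E(G^{k+1}-G^k)^2=\nu E\big(W(G^k,\xi)-W(G^{k-1},\xi)\big)^2\le\varrho\,E(G^k-G^{k-1})^2 .$$

Therefore $G^{k+1}-G^k$ is Gaussian with variance at most $2\varrho^k$.

*Correction.* Fix $k$ and $\gamma'\in(0,1)$. Apply (19) to $W$, to $\partial_GW$, and to a smooth cutoff of $g_t^{k+1}-g_t^k$. By Markov's inequality there is a deterministic set $\mathcal E$ of $O(N^{1-c})$ instants outside which, uniformly, $a_t^k\to0$, $b_t^k\to0$, and

$$\Pr(|g_t^{k+1}-g_t^k|>\gamma'/2)\le\delta_k+o(1),\qquad\delta_k=2\exp\big(-\gamma'^2/(64\varrho^k)\big).$$

Set $g_t=g_t^k$ outside $\mathcal E$ and $g_t=\tilde g_t$ on $\mathcal E$. Put $r=g+W(g,\xi)-v^k$. Outside $\mathcal E$,

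$$r_t=g_t^k-g_t^{k+1}+a_t^k+b_t^kg_t^k.$$

On $\mathcal E$, we have $Er_t=EW(\tilde g_t,\xi_t)\to0$ uniformly, by A3. Thus $|Er|_\infty\to0$. By flatness, $\kappa^2|\mathcal E|\to0$, so

$$\max_t\sum_iK_{ti}^2\Pr(|r_i|>\gamma')\le\delta_k+o(1).$$

The Lipschitz constant of $r$ grows at most exponentially in $k$, whereas $\delta_k$ decreases doubly exponentially. Lemma 2 therefore applies for some fixed $k$. With (17), it gives $\operatorname{dist}_\infty(g+W(g,\xi),L)\le10\gamma'$. Choose $\gamma'$ so that $10|\sigma_F|\gamma'\le\gamma$.

Finally, the empirical average of a smooth compactly supported function of $(g_t,\xi_t)$ has the required limiting mean by (19). Its variance is $O(1/N)$ by (9). $\square$

### 4.5 Back to the QP problem

We prove both cases of Proposition 1 together, with $L$ again the range of $\Phi$. In case 1 the target interval is $I$ and the target subspace is $L$. In case 2 they are $J$ and $L^\perp$.

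Let $\Omega$ be the open set of $\xi$ for which $S+e+d$ is not a threshold. It has probability one. A function has *margin* $c$ if, on $\mathbb R\times\Omega$, it lies in the target interval at distance at least $c$ from the endpoints.

There is a function $b(\xi)$ with margin $c_0>0$. In case 1, choose a point well inside each cell, and let $b$ be the point of the reported cell minus $d$. In case 2, let $b$ be $1$, $-1$ or $0$ according as $J$ is $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$.

*Creating a margin.* Take $F$ from Lemma 1 at $h_\infty$, and put

$$F_1=(1-\epsilon-\epsilon')F+\epsilon b+\epsilon'F'.$$

In case 1 let $F'=\Pi(m')$, whose mean can have either sign. In case 2 let $F'=\Pi(\mu'S)-\mu'S$. Then $E[F'S]=-\frac12\frac{d}{d\mu'}E\operatorname{dist}^2(\mu'S,I)$ can have either sign, by (6).

We can thus choose $0\le\epsilon'=O(\epsilon)$ so that $EF_1=0$ in case 1 and $E[F_1S]=0$ in case 2. Fix $\epsilon$ so small that the strict inequalities of Lemma 1 remain valid. For the inequality involving $j$, we use that $j(\cdot,\xi)$ is Lipschitz on $J$ with the square integrable constant

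$$\ell(\xi)=C(1+|S|+|e|+|d|).$$

The function $F_1$ has margin $\epsilon c_0$. In case 2 with a symmetric model, we also have $EF_1=0$.

Fix $0<\gamma<\epsilon c_0/16$. In case 2, except for a sign sensor, require also $16\gamma E\ell<Ej(F_1,\xi)$.

*Smoothing.* Multiply $F_1-b$ by a product of cutoffs in $G$ and in $\xi$, compactly supported in $\mathbb R\times\Omega$, and mollify the result. This gives $\varphi\in C_c^\infty$ such that $F_2=b+\varphi$ has margin $\epsilon c_0/2$. The function $F_2$ can be taken arbitrarily close to $F_1$ in the norm $\|\cdot\|_2+\|\partial_G\cdot\|_2$.

By A1 and A2, $b$ is within a bounded distance of a Lipschitz function of $\xi$. Its mollification $b_\delta$ at radius $\delta\le1$ therefore has bounded derivatives, and $|b-b_\delta|\le M$ with $M$ independent of $\delta$. Moreover, for every $\eta>0$,

$$\sup_x\Pr\big(|b-b_\delta|>\eta\mid S=x\big)\to0\qquad(\delta\to0).\tag{20}$$

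To see this, restrict $\varepsilon_1$ to a large compact interval, on which $f_1$ is uniformly continuous. Given $S$ and $d$, only boundedly many thresholds can then be reached. Since $e$ has no atoms, the probability of being near one of them is uniformly close to zero. Away from them, $|b-b_\delta|\le C\delta$.

Put $F_3=b_\delta+\varphi-c'\tanh S$. Here $c'=0$ in case 1, while in case 2 it is chosen to make $E[F_3S]=0$. Take $F_2$ close enough to $F_1$, and then $\delta$ small enough. Then $F_3$ is admissible for the target subspace, $|c'|\le\gamma$, and $|EF_3-EF_1|\le\gamma$.

*Construction of the vector.* We have

$$F_2=(\sigma_{F_3}G+F_3^\circ)+\mu_3S+EF_3+c'\tanh S+(b-b_\delta),$$

with $\mu_3=0$ in case 2. Evaluate this identity at $(g_t,\xi_t)$, with $g$ given by Proposition 3 for $F_3$ and the target subspace. With probability tending to one, the five terms behave as follows.

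- The first is within $\gamma$ of the target subspace, by Proposition 3.
- The second belongs to it, since $s\in L$.
- The third is within $\gamma$ of it. Either $|EF_3|\le\gamma$, or we are in case 2 and $\operatorname{dist}_\infty(\mathbf 1,L^\perp)\le|P\mathbf 1|_\infty\to0$.
- The fourth is at most $\gamma$.
- The fifth is within $\gamma$ of it for small $\delta$, by (20) and Lemma 3 applied conditionally on $\theta$.

Hence the target subspace contains a vector $\psi$ with

$$\max_t|\psi_t-F_2(g_t,\xi_t)|\le4\gamma.\tag{21}$$

Every $\psi_t$ lies in its target interval with margin $\epsilon c_0/4$.

*Case 1.* Write $\psi=\Phi\vartheta$. Every parameter near $\vartheta$ gives zero cost in (2), which proves the first assertion.

*Case 2.* Conditions 1 and 3 of completeness follow from flatness. For a sign sensor, let $v\in L$ lie in the box. All terms of $\sum_t\psi_tv_t=0$ are nonnegative, and no $\psi_t$ vanishes. Hence $v=0$.

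For any other sensor, $F_2$ is bounded, and $j(F_2,\xi)$ is almost everywhere continuous and dominated by $C\ell$. The variables $\ell(\xi_t)$ have bounded second moments. Proposition 3 and (21) thus give

$$\frac1N\sum_tj(\psi_t,\xi_t)\ge Ej(F_2,\xi)-4\gamma E\ell-o_{\Pr}(1)\ge c>0$$

with probability tending to one. For every $Z$ in the box and every $\vartheta$, it follows that

$$cN\le\psi^TZ=\psi^T(Z-\Phi\vartheta)\le C\sqrt N\,|Z-\Phi\vartheta|.$$

So the minimum of (2) is bounded away from zero, and $L$ misses the box.

It remains to prove uniqueness. The feasible residuals $Z-\Phi\vartheta$ form a polyhedron, so the minimum is attained and all solutions have the same residual. This residual is nonzero and orthogonal to the columns of $\Phi$. Under general position it has at least $n+1$ nonzero entries. At each of them, the sign of the residual determines which endpoint $Z_t$ equals, and hence determines $\phi^T(t)\vartheta$. These values determine $\vartheta$, and then $Z$. Proposition 1 is proved. $\square$

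### 4.6 The inputs and the two special cases

**Proof of Proposition 2.** For both inputs, the periodic autocorrelation gives $\Phi^T\Phi=a\,\mathrm{Id}-b\mathbf 1\mathbf 1^T$. For a maximum length sequence, $(a,b)=(N+1,1)$. For the multisine, $(a,b)=(N^2,N)/(N-1)$. Also $\Phi^T\mathbf 1=\epsilon\mathbf 1$ with $|\epsilon|\le1$. Therefore

$$P=\frac1a\Big(\Phi\Phi^T+\frac{b\,(\Phi\mathbf 1)(\Phi\mathbf 1)^T}{a-bn}\Big),\qquad P\mathbf 1=\frac{\epsilon\,\Phi\mathbf 1}{a-bn},\qquad\Sigma=\frac{\tau^2}n\Phi\Phi^T.$$

It suffices to show that all entries of $\Phi\mathbf 1$ and of $\Phi\Phi^T-n\,\mathrm{Id}$ are $O(\sqrt N\log N)$.

The discrete Fourier coefficients of a maximum length sequence have modulus at most $\sqrt{N+1}$. Fourier expansion of the indicator of an interval then bounds its sums over intervals by $O(\sqrt N\log N)$. The product of two distinct shifts is, up to sign, another shift. This gives both bounds.

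The multisine is the image of the independent symmetric unit vectors $(\cos\alpha_k,\sin\alpha_k)$ under a linear map of bounded norm. Hoeffding's inequality bounds $\Phi\mathbf 1$. Each $(\Phi\Phi^T)_{tr}$ is a quadratic form in these vectors, with mean $n\delta_{tr}+O(1)$ and a matrix of bounded norm. Use Hoeffding's inequality for its diagonal blocks. For the rest, insert independent signs in front of the vectors and apply the Hanson–Wright inequality [18] conditionally. All the bounds hold with probability $1-O(N^{-2})$, hence almost surely for large $N$.

For general position, write the multisine as a multiple of $\sum_{k=1}^{N-1}x_ke^{2\pi ikt/N}$, where $x_k=e^{i\alpha_k}$ for $k<N/2$ and $x_{N-k}=1/x_k$. By Cauchy–Binet, each $n\times n$ minor of $\Phi$ is a linear combination of the monomials $\prod_{k\in T}x_k$ with $|T|=n$.

The coefficient for $T=\{1,\dots,n\}$ is a nonzero multiple of a product of two nonzero Vandermonde determinants. Any set giving the same Laurent monomial must contain $\{1,\dots,n\}$ if $n<N/2$, and must avoid $\{n+1,\dots,N-1\}$ if $n>N/2$. It therefore equals $T$. So the minor is a nonzero trigonometric polynomial, and it vanishes with probability zero.

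In particular, each minor is a nonzero polynomial in $u(1),\dots,u(N)$. A perturbed maximum length sequence thus has rows in general position almost surely. The perturbation changes $P$ and $\Sigma$ by $O(N^{-3/2})$ in operator norm, which preserves the other properties. $\square$

**Proof of Corollary 1.** With uniform dither, the rounding error is uniform and independent of $z(t)$ [19]. Hence $I_t=s_t+e(t)+U_t+[-\frac12,\frac12]$, where the $U_t$ are independent and uniform on $[-\frac12,\frac12]$. Since $s\in L$, the probabilities in Proposition 1 do not depend on $\theta$. We may therefore take $\theta$ Gaussian with $\Sigma=P/h$, which satisfies A3.

In (4) we have $m=0$. With $a^2=\lambda^2+\sigma^2+(\mu-1)^2$, the expectation there equals

$$2\int_0^1E(aG-x)_+^2\,dx=\tfrac13\big(E|aG|^3-E(|aG|-1)_+^3\big).$$

It increases with $a$, so $\mu=1$ is optimal, and the formula follows. Its ratio to $a^2$ is also positive and increasing, so only values $a\to0$ matter when $\sigma\to0$. The asymptotic value now follows from $E|G|^3=2\sqrt{2/\pi}$ and $\min_{a>\sigma}a^3/(a^2-\sigma^2)=3\sqrt3\,\sigma/2$. $\square$

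**Proof of Corollary 2.** For a full rank design, the logit or probit estimate exists exactly when no $\vartheta\ne0$ satisfies $y(t)\phi^T(t)\vartheta\ge0$ for all $t$ [21]. Apply Proposition 1 to the sign sensor. In (4), symmetry gives $m=0$ and scaling gives $\lambda=1$. The formula follows because $-G\operatorname{sign}(S+e)$ is standard Gaussian and independent of $(S,e)$. $\square$
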